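# Spectral Clustering Oracles in Birthday Time and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral clustering oracle reports the cluster of any vertex of a large graph after reading only a small part of the graph. Known oracles answer in about $\sqrt n$ time by counting collisions among about $\sqrt n$ stored random walks. With $S\le\sqrt n$ bits of memory, the best known query time is about $n/S$. This trade-off is nearly optimal for algorithms that receive walks as a stream of samples.

We show that the trade-off does not bind algorithms with access to the adjacency lists. For a fixed number of clusters, our oracle uses polylogarithmic memory, including preprocessing and all random bits. It answers in $n^{1/2+O(\varepsilon/\varphi^2)}$ time up to logarithms, where $\varepsilon$ and $\varphi$ are the outer and inner conductances. We prove that the exponent $1/2$ is optimal at this memory. The main tool is a doubly stochastic estimator of collision probabilities, which replaces stored samples by a short stack of random updates replayed from seeds. It needs no random oracle and no cryptographic assumption.

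## 1 Introduction

Memory is an obstacle to clustering a massive graph in sublinear time. Two vertices of one cluster are recognized by the similarity of their random walk distributions, and similarity is measured by counting collisions. A collision among $n$ possible endpoints appears after about $\sqrt n$ walks. The oracles of [12, 15, 20, 22] notice it because they keep the endpoints.

Another approach is to process the walks in batches that fit in memory. Shen, Zhu, Peng and Huang [23] obtain in this way a product of memory and query time of about $n$. They also prove that this product is nearly optimal for a natural class of walk-based algorithms. At polylogarithmic memory the query time is then linear. This leaves open whether *any* oracle can be both sublinear in time and polylogarithmic in memory.

We answer this question with an estimator that regenerates its randomness from seeds, as in the doubly stochastic kernel PCA of Xie, Liang and Song [26], which builds on Dai et al. [10]. Their method stores no data points. It builds a function from many small random updates and evaluates it by replaying the updates from their seeds. Because every update has fresh randomness, the accumulated error is a martingale.

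Our estimator has a similar form, with a *sampler* in place of a function. One source of randomness draws a walk. The other gives a sequence of updates, each of which redirects a small fraction of the endpoints. This has three benefits.

- **Few samples.** An update of step size $\rho$ multiplies the expected sampling cost by $1+\rho$ and the collision probability by about $1+2\rho$. Repeating it recovers the quadratic gain of the birthday paradox.
- **Little storage.** Only $O(\log^2 n)$ updates are needed, and only two outputs are compared at a time.
- **Limited independence.** Each update is one polynomial of degree three over a finite field.

The updates play a different role here than in [26]. There they drive an iterate toward an eigenspace. Here they increase a probability by a known factor until it is large enough to observe.

Our contributions are as follows.

- **Collision estimation.** A collision probability of order $\gamma$ can be estimated to relative error $\delta$ with $O(\delta^{-3}\gamma^{-1/2})$ calls to the sampler. The memory is that of polylogarithmically many seeds (Theorem 1).
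- **Clustering oracle.** We obtain query time about $\sqrt n$ with polylogarithmic memory. The error is an $O(\varepsilon/\varphi^2)$ fraction of every cluster (Theorem 4).
- **Matching lower bound.** An oracle with $S$ stored bits and $Q$ probes per query has $SQ^2=\Omega(n)$ (Theorem 7).

For two clusters, constant degree and $\varphi$, and $\varepsilon\le 1/\log n$, the optimal product of memory and query time is therefore $\tilde\Theta(\sqrt n)$.

## 2 Related work

Collision statistics of random walks were introduced for expansion testing by Goldreich and Ron [13], and analyzed in [9, 14, 19]. They were extended to cluster structure in [6, 8] and to clustering oracles by Peng [20].

Gluch et al. [12] obtain relative error $O(\varepsilon\log k/\varphi^3)$ in each of $k$ clusters, with preprocessing exponential in $k$. Shen and Peng [22] make the preprocessing polynomial in $k$ under a stronger gap assumption. Kapralov, Kochetkova and Wrzos-Kaminska [15] reduce the query time to about $\sqrt{n/k}$. We borrow their idea of approximating the spectral projector by a combination of walks of different lengths. Our query time is worse than theirs by a factor of about $k$.

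**Table 1.** Dependence on $n$. We omit logarithms and powers of $n$ whose exponent vanishes with $\varepsilon$. Our memory bound hides no such power.

| Oracle | Memory | Query time | Product |
|---|---|---|---|
| [12], $0<c\le 1/2$ | $n^{1-c}$ | $n^{c}$ | $n$ |
| [15, 20, 22] | $\sqrt n$ | $\sqrt n$ | $n$ |
| [23], $S\le\sqrt n$ | $S$ | $n/S$ | $n$ |
| Theorem 4 | $1$ | $\sqrt n$ | $\sqrt n$ |

For a stream of independent samples, testing uniformity already needs a product of memory and sample size that is nearly linear in $n$ [11]. We avoid such bounds by choosing the seeds of later samples as functions of earlier ones.

That device originates in Pollard's rho method [21] and the distinguished point method [25], which are usually analyzed with an ideal random function. Beame, Clifford and Machmouchi [2] used it for element distinctness.

The closest technical work is by Chen, Jin, Williams and Wu [5] and by Lyu and Zhu [17]. They replace the random function by a layered pseudorandom hash, and our layers are similar in spirit. Their analyses bound from below the probability of reaching a given colliding pair. Applying their element distinctness algorithm to $\sqrt n$ samples takes about $n^{3/4}$ time. We need the *value* of a collision probability, to polynomially small relative error, in about $\sqrt n$ time. To our knowledge, no such small-memory estimator was known.

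## 3 Preliminaries

### 3.1 Samplers and collisions

A *sampler* is a function $f:\{0,1\}^r\to[n]$ that can be evaluated on inputs of our choice. Its distribution $p$ is the law of $f(\omega)$ for uniform $\omega$. Its *collision probability* is $\|p\|^2$, where $\|\cdot\|$ is the Euclidean norm. Inner products reduce to collision probabilities:
$$\langle p,p'\rangle=2\Big\|\frac{p+p'}2\Big\|^2-\frac12\|p\|^2-\frac12\|p'\|^2. \tag{1}$$

### 3.2 Clusterable graphs

Let $G$ be a $d$-regular graph on $n\ge3$ vertices, with $d\ge2$ and loops allowed. A *probe* returns the $j$-th neighbor of a given vertex. Write $e(A,B)$ for the number of edges between disjoint sets $A$ and $B$. The *outer conductance* of $A$ is $e(A,V\setminus A)/(d|A|)$.

Following [12], we call $G$ *$(k,\varphi,\varepsilon)$-clusterable* if it has a partition $C_1,\dots,C_k$ such that for every $i$:

1. $e(A,C_i\setminus A)\ge\varphi d|A|$ for all $A\subset C_i$ with $|A|\le|C_i|/2$;
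2. the outer conductance of $C_i$ is at most $\varepsilon$;
3. $n/(\beta k)\le|C_i|\le\beta n/k$, where $\beta\ge1$ is a fixed constant.

We take $\varphi,\varepsilon\in(0,1]$ and put $\alpha=\varepsilon/\varphi^2$. The algorithm is given these parameters.

An *oracle* preprocesses $G$ and then answers each queried vertex with a label in $[k]$ or with "outlier". Its answers must be a fixed function of the vertex, independent of the order of the queries. Let $P_i$ be the set of vertices labeled $i$. Section 6.3 removes the outlier answer.

### 3.3 The walk kernel

Let $L$ be the normalized Laplacian and $M=I-L/2$ the lazy walk matrix. Put
$$\alpha'=\max\Big\{\alpha,\frac1{256\ln n}\Big\},\qquad b=\Big\lceil\frac1{16\alpha'\varphi^2}\Big\rceil,\qquad m=\lceil128\alpha'\ln n+\log_2(1000\beta)\rceil,$$
$$F(z)=\sum_{j=m}^{2m}\binom{2m}{j}z^{bj}(1-z^b)^{2m-j}=\sum_{j=m}^{2m}c_jz^{bj}.$$
The embedding of a vertex is $\psi_x=F(M)\mathbf 1_x$. Its kernel is
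$$K(x,y)=\langle\psi_x,\psi_y\rangle=\sum_{i,j}c_ic_j\,\langle M^{bi}\mathbf 1_x,M^{bj}\mathbf 1_y\rangle. \tag{2}$$
Distances are measured on the scales $\tau=\sqrt{k/(\beta n)}$ and $\xi=\tau/100$.

## 4 Algorithm

We first give the estimator for an arbitrary sampler. We then use it to evaluate the kernel (2) and to cluster.

### 4.1 Doubly stochastic update

Let the step size $\rho\le1/4$ be a power of $1/2$. A *layer* is a 4-wise independent hash function $h$ on $[n]$. It gives each point $v$ two independent values: a mark, present with probability $\rho$, and a uniform seed $\omega_h(v)\in\{0,1\}^r$.

Starting from $f_0=f$, independent layers $h_1,h_2,\dots$ define new samplers. With $v=f_t(\omega)$, set
$$f_{t+1}(\omega)=\begin{cases}f_t(\omega_{h_{t+1}}(v))&\text{if $h_{t+1}$ marks $v$},\\ v&\text{otherwise.}\end{cases}\tag{3}$$

Two equal outputs of $f_t$ remain equal, because the new seed depends only on $v$. Two different outputs get another chance to collide when *either* is marked. The collision probability therefore grows by a factor close to
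$$\Lambda=1+2\rho-\rho^2 .$$

**Algorithm 1: Replay$(t,\omega)$**

1. If $t=0$, return $f(\omega)$.
2. Set $v=\text{Replay}(t-1,\omega)$.
3. Compute $h_t(v)$ from the seed of layer $t$.
4. If $v$ is marked, return $\text{Replay}(t-1,\omega_{h_t}(v))$. Otherwise return $v$.

In the next algorithm, $\Gamma$ is the scale of the quantity to be estimated and $C_0$ is the constant of Lemma 3.

**Algorithm 2: Collide$(f,\Gamma,\delta,\eta)$**

1. Let $\rho$ be the largest power of $1/2$ that is at most $1/(4+\ln(1/\Gamma))$.
2. Let $T\ge0$ be the largest integer with $2\Lambda^T\Gamma\le(\delta/(2C_0))^2$, or $T=0$ if there is none. Put $J=\lceil64/(\delta^2\Lambda^T\Gamma)\rceil$.
3. A *round* runs $J$ pairwise independent trials. Each trial generates $(h_1,\dots,h_T,\omega,\omega')$ and tests whether $\text{Replay}(T,\omega)=\text{Replay}(T,\omega')$.
4. The round returns $\min\{\Gamma,\ \#\text{equalities}/(J\Lambda^T)\}$. It is cut off and returns $0$ if it exceeds $16J(1+\rho)^T$ calls to $f$.
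5. Output the median of $O(\log(2/\eta))$ independent rounds.

### 4.2 The oracle

We draw one random string for Algorithm 2, store it, and reuse it in every call. Through (1) and (2) it defines a fixed function $\hat K(x,y)$, with parameters given in Appendix B.3. Put
$$\hat D(x,y)=\max\{0,\hat K(x,x)+\hat K(y,y)-2\hat K(x,y)\}^{1/2}.$$

**Algorithm 3: Preprocess and Query**

1. Sample $s=\lceil C\beta k\ln n\rceil$ vertices independently and uniformly, for a large constant $C$.
2. Say that a sample $z$ *qualifies* if $\hat K(z,z)\ge(50\xi)^2$ and at least $s/(4\beta k)$ samples $y$ have $\hat D(z,y)\le3\xi$.
3. Scan the qualifying samples. Keep $z$ as a *pivot* if $\hat D(z,z')>20\xi$ for all earlier pivots $z'$. Keep at most $k$ pivots $z_1,z_2,\dots$.
4. On query $x$, return the first $i$ with $\hat D(x,z_i)\le7\xi$. If there is none, return "outlier".

## 5 Analysis

This section states the guarantees and sketches the arguments. The appendix contains the full proofs.

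### 5.1 Notations

Let $p_t$ be the distribution of $f_t$ when the layers are held fixed. Put $\gamma_t=\|p_t\|^2$ and $\gamma=\gamma_0$. The algorithm never stores $p_t$; it appears only in the analysis.

Let $U_A$ be the uniform distribution on a set $A$, and let $\mu_i=U_{C_i}$. Then $\tau\le\|\mu_i\|\le\beta\tau$, and $\|\mu_i-\mu_j\|\ge141\xi$ for $i\ne j$.

### 5.2 Conditions and Assumptions

The estimator needs no assumption on the sampler. For the oracle we assume
$$\alpha\ln(2k/\varphi)\le c, \tag{4}$$
where $c=c(\beta)>0$ is small enough. For $k\ge2$, this follows from the condition in [12] that $\varepsilon\log k/\varphi^3$ is small. Constants in statements about the oracle may depend on $\beta$. All memory bounds count the random bits.

### 5.3 Collision estimation

**Theorem 1.** *Let $\Gamma\in(0,1]$, $\delta,\eta\in(0,1)$ and $w=r+\log(2n/(\delta\Gamma))$. With probability at least $1-\eta$, the output $\hat\gamma$ of Algorithm 2 satisfies*
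$$|\hat\gamma-\min\{\gamma,\Gamma\}|\le\delta\Gamma .$$
*The algorithm makes $O(\delta^{-3}\Gamma^{-1/2}\log(2/\eta))$ calls to $f$, with $\mathrm{poly}(w)$ bit operations per call. Apart from the workspace of $f$, it uses $O(w\log^2(2/\Gamma)\log(2/\eta))$ bits.*

**Proof sketch.** We first compute the effect of one layer, conditionally on the earlier ones.

**Lemma 2.** *We always have $\gamma_{t+1}\ge\gamma_t$. Given $h_1,\dots,h_t$,*
$$\Lambda\gamma_t-2\rho\gamma_t^{3/2}\le\mathbb E\gamma_{t+1}\le\Lambda\gamma_t,\qquad \operatorname{Var}\gamma_{t+1}\le9\rho\gamma_t^{5/2}+4\rho^3\gamma_t^2 .$$

So $\gamma_t/\Lambda^t$ is nearly a martingale. Its relative drift is of order $\rho\sqrt{\gamma_t}$, and these terms add up like a geometric series. A stopping argument makes this precise.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, if $\rho^2T\le1$ and $\zeta^2:=\Lambda^T\gamma\le1$, then $\mathbb E\gamma_T\ge(1-C_0\zeta)\,\zeta^2$.*

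One evaluation of $f_T$ makes $(1+\rho)^T\le e\Lambda^{T/2}$ calls in expectation. We raise the collision probability to order $\delta^2$ and then estimate it by comparing pairs.

### 5.4 Clustering oracle

**Theorem 4.** *Let $G$ be $(k,\varphi,\varepsilon)$-clusterable and assume (4). With probability at least $1-1/n$ over preprocessing, Algorithm 3 satisfies, after a renaming of labels,*
$$|P_i\,\triangle\, C_i|\le O(\alpha)\,|C_i|\qquad\text{for every } i .$$
*Preprocessing and queries use $O(k\log^2n+\varphi^{-2}\log^4n\,\log d)$ bits. A query makes*
$$O\big(n^{O(\alpha)}\sqrt{kn}\;\varphi^{-2}\log^2n\big)$$
*probes. The bound for preprocessing is $O(k\log^2n)$ times larger. Running times exceed these bounds by a factor $\mathrm{poly}(\log n,\log d,1/\varphi)$.*

**Proof sketch.** Call $x\in C_i$ *good* if $\|\psi_x-\mu_i\|\le\xi$, and *bad* otherwise. Two lemmas give the accuracy of the embedding and of its estimate.

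**Lemma 5.** *In every cluster, the fraction of bad vertices is at most $\theta=O(\alpha)$.*

**Lemma 6.** *With probability at least $1-1/(2n)$, $|\hat K(x,y)-K(x,y)|\le\xi^2/4$ for all $x,y$. One evaluation uses $O(n^{O(\alpha)}\sqrt{n/k}\,\varphi^{-2}\log^2n)$ probes and $O(\varphi^{-2}\log^4n\log d)$ bits.*

A large set of bad vertices must be spread over many clusters, so its average embedding is near the origin. The norm test rules out pivots supported by such sets. Exactly one pivot is then kept near each $\mu_i$.

### 5.5 Lower bound

**Theorem 7.** *There are constants $d$ and $\varphi_0>0$ such that the following holds for infinitely many $n$. Fix a possibly randomized query algorithm that makes at most $Q\ge1$ probes. Consider the $d$-regular graphs formed by two disconnected clusters of size $n/2$ and inner conductance at least $\varphi_0$. Suppose that each has an $S$-bit string with which the algorithm labels a uniformly random vertex correctly with probability at least $0.9$. Then $(S+2)Q^2>n/120$.*

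The string may come from unlimited preprocessing. The proof adapts the generic group argument of Shoup [24]. Corrigan-Gibbs and Kogan [7] proved an analogous trade-off for discrete logarithms.

## 6 Extensions

### 6.1 Uniformity testing and frequency moments

A distribution on $[n]$ at total variation distance at least $\kappa$ from uniform has $\gamma\ge(1+4\kappa^2)/n$. Apply Theorem 1 with $\Gamma=2/n$ and $\delta=\kappa^2/8$. This tests uniformity with $O(\sqrt n/\kappa^6)$ calls to the sampler and $O((r+\log(n/\kappa))\log^2n)$ bits.

Relative error needs no prior bound on $\gamma$. Run Algorithm 2 with accuracy $\delta/8$ and $\eta=1/(10\log_2(2n))$ for $\Gamma=1,\frac12,\frac14,\dots$, and stop when $\hat\gamma\ge\Gamma/4$. If all calls succeed, it does not stop while $\Gamma>8\gamma$, and it has stopped by the stage with $\gamma\le\Gamma<2\gamma$. The error is thus at most $\delta\gamma$.

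In particular, the second frequency moment of a read-only array in $[N]^N$ can be approximated within $1\pm\delta$ with $\tilde O(\delta^{-3}\sqrt N)$ reads and $\mathrm{polylog}(N/\delta)$ bits.

### 6.2 Expansion testing

**Corollary 8.** *Let $\alpha\le1/256$ and $\kappa\in(0,1/2]$. The following two cases can be distinguished with probability $2/3$:*

- *$G$ has conductance at least $\varphi$;*
- *some set $A$ with $\kappa n\le|A|\le n/2$ has outer conductance at most $\varepsilon$.*

*The memory is $\mathrm{poly}(\log(nd/\kappa),1/\varphi)$. The time is $n^{1/2+O(\alpha)}/\kappa$ times a factor of the same form.*

This is the promise problem behind the expansion testers of [9, 14, 19]. It includes distinguishing one cluster from two.

### 6.3 Labeling the outliers

Put $t=\lceil2\log_2n\rceil$. Replace "outlier" by a $t$-wise independent hash of $x$ that takes each label with probability at most $2/k$. There are at most $\theta n$ outliers, so a label receives at most $a=2\theta n/k$ of them in expectation. By the $t$-th factorial moment, it receives more than $2a+t$ with probability at most $2^{-t}$. We obtain a partition into $k$ parts, with error $O(\alpha|C_i|+\log n)$ in cluster $i$ and the same resource bounds.

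## 7 Conclusions

Birthday-time spectral clustering does not require storing the walks. A stack of seeded updates makes collisions frequent by a known factor, and a martingale argument controls the error.

Two quantitative questions remain. We have not optimized the constants or the factor $n^{O(\alpha)}$. For polynomial memory $S$, there is also a gap between the lower bound $\sqrt{n/S}$ and the upper bound of about $\min\{\sqrt n,n/S\}$.

# Appendix

Appendix A treats the estimator, B the oracle, C the lower bound and D the expansion tester.

## A Collision Estimation

### A.1 One layer: proof of Lemma 2

Fix the earlier layers. In this subsection write $p=p_t$, $\gamma=\gamma_t$ and $\gamma'=\gamma_{t+1}$. Put $Y_v=f_t(\omega_{h_{t+1}}(v))$, which has law $p$. Let $\pi(v)=Y_v$ if $v$ is marked, and $\pi(v)=v$ otherwise. Then
$$\gamma'=\sum_{u,v}p(u)p(v)\mathbf 1\{\pi(u)=\pi(v)\}\ge\gamma .$$
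Each term of $\gamma'$ or $\gamma'^2$ involves at most four points. We may therefore compute both moments as if the layer were fully independent.

**Mean.** For $u\ne v$,
$$\Pr[\pi(u)=\pi(v)]=\rho(1-\rho)(p(u)+p(v))+\rho^2\gamma .$$
With $s_3=\sum_vp(v)^3\le\gamma^{3/2}$, summing gives
$$\mathbb E\gamma'=\gamma+2\rho(1-\rho)(\gamma-s_3)+\rho^2\gamma(1-\gamma)=\Lambda\gamma-2\rho(1-\rho)s_3-\rho^2\gamma^2 .$$
The subtracted terms total at most $2\rho\gamma^{3/2}$.

**Variance.** We use the Efron–Stein inequality [3] in the following form. If $Z$ is a function of independent variables and $Z_v$ does not depend on the $v$-th one, then $\operatorname{Var}Z\le\sum_v\mathbb E(Z-Z_v)^2$.

Let $Z_v$ be $\gamma'$ with $\pi(v)$ reset to $v$. Put $w_v(y)=\sum_{u\ne v}p(u)\mathbf 1\{\pi(u)=y\}$. Then
$$\gamma'-Z_v=2p(v)\big(w_v(\pi(v))-w_v(v)\big).$$
This vanishes unless $v$ is marked. Since $w_v$ is nonnegative and independent of the mark and seed of $v$,
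$$\mathbb E(\gamma'-Z_v)^2\le4\rho\,p(v)^2\Big(\sum_yp(y)\,\mathbb Ew_v(y)^2+\mathbb Ew_v(v)^2\Big).$$

Let $W(y)=\sum_up(u)\mathbf 1\{u\text{ marked},\,Y_u=y\}$. It has mean $\rho p(y)$ and variance at most $\rho p(y)\gamma$. We have $w_v(y)\le p(y)+W(y)$ and $w_v(v)\le W(v)$. Hence
$$\operatorname{Var}\gamma'\le4\rho\Big((1+\rho)^2\gamma s_3+\rho\gamma^3+\rho^2\sum_vp(v)^4+\rho\gamma s_3\Big)\le9\rho\gamma^{5/2}+4\rho^3\gamma^2,$$
where the last step uses $\rho\le1/4$. ∎

### A.2 Many layers: proof of Lemma 3

Put $Z_t=\gamma_t/(\Lambda^t\gamma)$. Let $\sigma$ be the first $t$ with $Z_t>\zeta^{-2}$, or $T$ if that is earlier. For $t<\sigma$ we have $\gamma_t\le\Lambda^{t-T}$. Since $\sqrt\Lambda\ge1+3\rho/4$,
$$\rho\sum_{t<T}\Lambda^{(t-T)/2}\le4/3. \tag{5}$$

On the event $t<\sigma$, Lemma 2 gives
$$\mathbb E[Z_{t+1}^2\mid h_1,\dots,h_t]\le Z_t^2\big(1+9\rho\Lambda^{(t-T)/2}+4\rho^3\big).$$
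By (5) and $4\rho^3T\le1$, we get $\mathbb EZ_{t\wedge\sigma}^2\le e^{13}$ for all $t\le T$.

On the same event, Lemma 2 also gives
$$\mathbb E[Z_{t+1}\mid h_1,\dots,h_t]\ge Z_t-2\rho\zeta\Lambda^{(t-T)/2}Z_t^{3/2}.$$
Sum over $t$, using (5) and $\mathbb EZ_{t\wedge\sigma}^{3/2}\le e^{13}$. This yields $\mathbb EZ_\sigma\ge1-3e^{13}\zeta$.

Finally, $\mathbb E[Z_\sigma;\sigma<T]\le\zeta^2\,\mathbb EZ_\sigma^2\le e^{13}\zeta$. Therefore
$$\mathbb EZ_T\ge\mathbb E[Z_\sigma;\sigma=T]\ge1-4e^{13}\zeta .$$
We may take $C_0=4e^{13}$. ∎

### A.3 Proof of Theorem 1

Put $\zeta_0=\delta/(2C_0)$. We have $e^\rho\le\Lambda\le2$, and the choice of $T$ gives
$$\zeta_0^2/4\le\Lambda^T\Gamma\le1. \tag{6}$$
Hence $T\le\ln(1/\Gamma)/\rho$. It follows that $\rho^2T\le1$ and $T=O(\log^2(2/\Gamma))$.

**Bias.** Let $\bar\gamma=\Lambda^{-T}\mathbb E\gamma_T$. We claim that
$$(1-\delta/2)\min\{\gamma,\Gamma\}\le\bar\gamma\le\gamma. \tag{7}$$
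The upper bound is in Lemma 2, and the case $T=0$ is immediate. Let $T\ge1$, so that $2\Lambda^T\Gamma\le\zeta_0^2$. There are three cases.

- If $\gamma\le\Gamma$, apply Lemma 3.
- If $\gamma\ge\Lambda^T\Gamma$, use $\gamma_T\ge\gamma$.
- Otherwise let $t\le T$ be the first index with $\Lambda^t\gamma\ge\Lambda^T\Gamma$. Then $\Lambda^t\gamma\le\zeta_0^2$. Monotonicity and Lemma 3 give $\mathbb E\gamma_T\ge\mathbb E\gamma_t\ge(1-\delta/2)\Lambda^T\Gamma$.

By (7), $\min\{\bar\gamma,\Gamma\}$ is within $\delta\Gamma/2$ of $\min\{\gamma,\Gamma\}$.

**Sampling error.** Ignore the cutoff for now, and let $X=\#\text{equalities}/(J\Lambda^T)$. Then $\mathbb EX=\bar\gamma$. Pairwise independence gives $\operatorname{Var}X\le\bar\gamma/(J\Lambda^T)\le\bar\gamma\delta^2\Gamma/64$. Apply Chebyshev's inequality.

- If $\bar\gamma\le2\Gamma$, then $\Pr[|X-\bar\gamma|>\delta\Gamma/2]\le1/8$.
- If $\bar\gamma>2\Gamma$, then $\Pr[X<\Gamma]\le\Pr[|X-\bar\gamma|>\bar\gamma/2]\le1/8$.

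So the round is accurate with probability at least $7/8$.

**Calls.** Let $N_t$ be the expected number of calls in $\text{Replay}(t,\omega)$, over $\omega$ and the layers. Layer $t+1$ is independent of $f_t(\omega)$ and of the earlier layers. It triggers a second evaluation of $f_t$ with probability $\rho$, on a uniform seed. Thus $N_{t+1}=(1+\rho)N_t$.

Since $(1+\rho)^2\le\Lambda(1+2\rho^2)$, we have $N_T\le e\Lambda^{T/2}$. A round makes $2JN_T$ calls in expectation, so it is cut off with probability at most $1/8$. By (6), the cutoff is $O(\delta^{-3}\Gamma^{-1/2})$. Each round succeeds with probability at least $3/4$, and the median succeeds with probability at least $1-\eta$.

**Memory and time.** A layer is a uniform polynomial of degree at most three over a binary field whose elements have $O(w)$ bits. Disjoint output bits give the mark and the seed. Explicit fields exist in every degree $2\cdot3^j$, because $x^{2\cdot3^j}+x^{3^j}+1$ is irreducible over $\mathbb F_2$ [18].

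A trial is described by $O((T+1)w)$ bits. Trial $j$ reads these bits from $a_0+ja_1$, where $a_0,a_1$ are uniform in a binary field of that bit length with more than $J$ elements. The trials are then uniform and pairwise independent. We store two such elements per round.

The recursion has depth $T$ and at most $T+1$ nodes per call to $f$. Its stack, the counters and the rational number $\Lambda^T$ fit in $O((T+1)w)$ bits. ∎

## B Clustering Oracle

### B.1 Spectral facts

Let $\Pi_0$ be the orthogonal projector onto the vectors that are constant on each cluster. Cheeger's inequality [1, 4] states that a regular graph of conductance $\varphi$ has normalized spectral gap at least $\varphi^2/2$. Apply it to each cluster, padded with loops. For any $v$ with mean $\bar v_i$ on $C_i$,
$$\frac1d\sum_{\{x,y\}\in E(C_i)}(v_x-v_y)^2\ge\frac{\varphi^2}2\sum_{x\in C_i}(v_x-\bar v_i)^2,\qquad\text{so}\qquad L\succeq\frac{\varphi^2}2(I-\Pi_0). \tag{8}$$

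If $v=\Pi_0v$, only edges between clusters contribute to $v^\top Lv$, and $v^\top Lv\le2\varepsilon\|v\|^2$. So $L$ has $k$ eigenvalues at most $2\varepsilon$, and all others are at least $\varphi^2/2$. Let $\Pi$ project onto the first $k$ eigenvectors. From (8) and $\mu_i^\top L\mu_i\le\varepsilon\|\mu_i\|^2$,
$$\|(I-\Pi_0)\Pi\|\le2\sqrt\alpha,\qquad\|(I-\Pi)\mu_i\|\le\sqrt{2\alpha}\,\|\mu_i\|. \tag{9}$$

**The filter.** With $y=z^b\in[0,1]$, we have $F(z)=\Pr[\mathrm{Bin}(2m,y)\ge m]$. Therefore $0\le F\le1$, $F\le(4y)^m$ and $1-F\le(4(1-y))^m$. By (4), $\alpha'\le1/256$.

- If $z\ge1-\varepsilon$, then $1-y\le b\varepsilon\le1/8$.
- If $z\le1-\varphi^2/4$, then $y\le e^{-1/(64\alpha')}$, so $4y\le e^{-1/(128\alpha')}$.

The choice of $m$ now gives
$$\|(I-F(M))\Pi\|\le\frac1{1000\beta},\qquad\|F(M)(I-\Pi)\|\le\frac1{1000\beta n}\le\frac{\tau}{1000}. \tag{10}$$
Also $\sum_j|c_j|\le9^m=O(n^{O(\alpha)})$, and the longest walk has length $\ell=2bm=O(\varphi^{-2}\log n)$.

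**Collision probabilities.** Any distribution $p$ has $\|\Pi_0p\|^2\le\beta k/n$. Since $0\preceq M\preceq I$, (8) gives
$$\|Mp\|^2\le p^\top Mp\le\Big(1-\frac{\varphi^2}4\Big)\|p\|^2+\frac{\varphi^2}4\cdot\frac{\beta k}n .$$
Iterating, for every vertex $x$ and every $t\ge bm$,
$$\|M^t\mathbf 1_x\|^2\le n^{-2}+\beta k/n\le2\beta k/n. \tag{11}$$

### B.2 Proof of Lemma 5

Let $g_x=\Pi\mathbf 1_x$ and $H(x)=\|g_x\|$. Since $\Pi$ commutes with $L$,
$$\Big\|g_x-\frac1d\sum_{y\sim x}g_y\Big\|=\|Lg_x\|\le2\varepsilon H(x). \tag{12}$$
By the triangle inequality, $LH\le2\varepsilon H$ pointwise. Let $R$ be the least number such that $H\le R$ on at least half of every cluster.

**Step 1: a moment bound.** Put $q=1/(16\alpha)\ge2$ and $v=H^{q/2}$. For $a,a'\ge0$, Cauchy–Schwarz applied to $\int_{a'}^a z^{q/2-1}dz$ gives the standard inequality
$$(a^{q/2}-a'^{\,q/2})^2\le\frac{q^2}{4(q-1)}(a-a')(a^{q-1}-a'^{\,q-1}).$$
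The prefactor is at most $q/2$. Summing over edges,
$$v^\top Lv\le\frac q2\langle H^{q-1},LH\rangle\le q\varepsilon\|v\|^2 .$$
By (8), $\|(I-\Pi_0)v\|^2\le\|v\|^2/8$.

Let $\tilde v$ equal, on each cluster, the lower median of $v$ there. A median is within one standard deviation of the mean, so $\|v-\tilde v\|^2\le\|v\|^2/4$. Hence $\|v\|\le2\|\tilde v\|$, which gives
$$\sum_xH(x)^q\le4nR^q .$$
In particular $R>0$.

Take weights $0\le w_x\le1$ of total at most $W$, where $W\ge\varepsilon n/(\beta k)$. Hölder's inequality gives
$$\sum_xw_xH(x)\le WR\,(4n/W)^{1/q}\le WR\,(4\beta k/\varepsilon)^{16\alpha}\le2WR. \tag{13}$$
The last step uses $\varepsilon=\alpha\varphi^2$, condition (4), and $\alpha\ln(1/\alpha)\to0$.

**Step 2: concentration inside a cluster.** Fix $i$. For $x\in C_i$ put
$$e_x=\frac1d\sum_{y\sim x,\ y\in C_i}(g_x-g_y).$$
For any vertex $x$, let $w_x$ be $1/d$ times the number of edges at $x$ that cross the boundary of $C_i$. These weights total at most $2\varepsilon|C_i|$. By (12) and two applications of (13),
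$$\sum_{x\in C_i}\|e_x\|\le2\varepsilon\sum_{x\in C_i}H(x)+\sum_xw_xH(x)\le8\varepsilon|C_i|R .$$

For $\lambda>0$, let $\chi$ be the Euclidean projection onto the ball of radius $\lambda$ about the origin. It is the gradient of the Huber function, which is convex and coercive. Minimizing the total Huber loss gives a point $o$ such that the vectors $\chi_x=\chi(g_x-o)$ sum to zero over $C_i$.

Projection onto a convex set satisfies $\|\chi_x-\chi_y\|^2\le\langle\chi_x-\chi_y,g_x-g_y\rangle$. Applying (8) to each coordinate,
$$\frac{\varphi^2}2\sum_{x\in C_i}\|\chi_x\|^2\le\frac1d\sum_{\{x,y\}\in E(C_i)}\langle\chi_x-\chi_y,g_x-g_y\rangle=\sum_{x\in C_i}\langle\chi_x,e_x\rangle\le8\lambda\varepsilon|C_i|R .$$
Let $A=\{x\in C_i:\|g_x-o\|\le\lambda\}$. Outside $A$ we have $\|\chi_x\|=\lambda$, and the average of $g_x$ over $A$ is $\Pi U_A$. Thus
$$|C_i\setminus A|\le\frac{16\alpha R}{\lambda}|C_i|,\qquad\|g_x-\Pi U_A\|\le2\lambda\quad(x\in A). \tag{14}$$

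**Step 3: two choices of $\lambda$.** First take $\lambda=R/4$. Then $|A|\ge|C_i|/2$, and on $A$ we have $H\le R/2+\|U_A\|\le R/2+\sqrt2\beta\tau$. This holds in every cluster, so $R\le R/2+\sqrt2\beta\tau$ and $R\le3\beta\tau$.

Now take $\lambda=\tau/1000$. By (14), $A$ misses at most a fraction $\theta=48000\beta\alpha$ of $C_i$. We have $\|U_A-\mu_i\|^2=1/|A|-1/|C_i|\le2\theta\|\mu_i\|^2$. By (9), for $c$ small enough,
$$\|\Pi U_A-\mu_i\|\le(\sqrt{2\theta}+\sqrt{2\alpha})\beta\tau\le\tau/1000 .$$
For $x\in A$ this gives $\|g_x-\mu_i\|\le3\tau/1000$, and so $\|g_x\|\le2\beta\tau$. By (10), $\|\psi_x-g_x\|\le3\tau/1000$. Every vertex of $A$ is therefore good. ∎

### B.3 Proof of Lemma 6

Set $\Gamma=\min\{1,2\beta k/n\}$ and $\delta=1/(5\cdot10^5\beta^2\,81^m)$. By (1) and (2), one kernel value needs $3(m+1)^2$ collision probabilities. Each belongs to a walk distribution or an equal mixture of two. By (11) and convexity, each is at most $\Gamma$.

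Such a distribution is generated from a uniform element of $\Omega=\{0,1\}\times[2d]^\ell$, with at most $\ell$ probes. To obtain a sampler, reduce an $r$-bit integer modulo $|\Omega|$, where
$$r=\lceil\log_2(2|\Omega|/(\delta\Gamma))\rceil=O(\varphi^{-2}\log n\log d).$$
This changes the law by at most $\delta\Gamma/2$ in total variation, and the collision probability by at most $\delta\Gamma$.

Apply Theorem 1 with $\eta=1/(6n^3(m+1)^2)$. All samplers have the same parameters, so they can share one random string. By a union bound, with probability at least $1-1/(2n)$, all estimates for all pairs $x,y$ are within $2\delta\Gamma$ of their true values.

Each inner product in (2) then has error at most $6\delta\Gamma$. Since $\Gamma\le2\beta^2\tau^2$,
$$|\hat K-K|\le81^m\cdot12\,\delta\beta^2\tau^2\le\xi^2/4 .$$
The resource bounds follow from Theorem 1, because $(m+1)^2\delta^{-3}=O(n^{O(\alpha)})$ and $\Gamma^{-1/2}\le\sqrt{n/k}$. ∎

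### B.4 Proof of Theorem 4

Fix a random string for which Lemma 6 holds. Then $\hat D(x,y)$ is within $\xi$ of $\|\psi_x-\psi_y\|$ for all $x,y$. Let $B(z)=\{y\in V:\hat D(z,y)\le3\xi\}$.

By Chernoff and union bounds, the sample has both of the following properties with probability at least $1-1/(2n)$.

- Every cluster contributes at least $s/(4\beta k)$ good samples.
- For every $z\in V$ with $|B(z)|<n/(16\beta k)$, fewer than $s/(4\beta k)$ samples lie in $B(z)$.

**Pivots.** A good sample has norm at least $99\xi$. Its set $B(z)$ contains all good vertices of its cluster. So every good sample qualifies.

Conversely, let $z$ qualify and write $B=B(z)$. Then $|B|\ge n/(16\beta k)$. Suppose that $B$ contains no good vertex. By Lemma 5,
$$\|\Pi_0U_B\|^2=\sum_i\frac{|B\cap C_i|^2}{|B|^2|C_i|}\le\frac\theta{|B|}.$$
By (9), for $c$ small enough,
$$\|\Pi U_B\|\le(\sqrt\theta+2\sqrt\alpha)|B|^{-1/2}\le4\beta\tau(\sqrt\theta+2\sqrt\alpha)\le\xi .$$
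By (10), $\|F(M)U_B\|\le2\xi$. This vector is the average of $\psi_y$ over $B$, so it is within $4\xi$ of $\psi_z$. Then $\|\psi_z\|\le6\xi$, which contradicts the norm test.

Every qualifying sample is therefore within $5\xi$ of some $\mu_i$. Two that are near the same $\mu_i$ have $\hat D\le11\xi$. Two that are near different ones have $\hat D\ge130\xi$. The scan keeps exactly one pivot per cluster, and we number them so that $\|\psi_{z_i}-\mu_i\|\le5\xi$.

**Vertices lost by a cluster.** A good vertex $x\in C_i$ has $\hat D(x,z_i)\le7\xi$, and $\hat D(x,z_j)\ge134\xi$ for $j\ne i$. So $|C_i\setminus P_i|\le\theta|C_i|$.

**Vertices gained by a cluster.** Let $v=F(M)\mu_i$, and let $x\in P_i\cap C_j$ with $j\ne i$. Then $\|\psi_x-\mu_i\|\le13\xi\le0.13\|\mu_i\|$, so
$$v(x)=\langle\psi_x,\mu_i\rangle\ge0.87\|\mu_i\|^2 .$$
On the other hand, (9) and (10) give
$$(\Pi_0v)(x)=\langle\mu_j,v-\mu_i\rangle\le\beta\Big(\frac1{1000\beta}+\sqrt{2\alpha}\Big)\|\mu_i\|^2\le0.1\|\mu_i\|^2 .$$
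Thus $((I-\Pi_0)v)(x)\ge1/(2|C_i|)$. By (8) and $0\le F\le1$,
$$\|(I-\Pi_0)v\|^2\le\frac2{\varphi^2}v^\top Lv\le\frac2{\varphi^2}\mu_i^\top L\mu_i\le\frac{2\alpha}{|C_i|}.$$
Hence $|P_i\setminus C_i|\le8\alpha|C_i|$.

**Resources.** Preprocessing evaluates $\hat K$ on $O(s^2)$ pairs, one at a time, and a query evaluates it on $O(k)$ pairs. Beyond the memory in Lemma 6, we keep only the sample, the pivots and counters. These take $O(k\log^2n)$ bits. Queries use no new randomness, so the answers are a fixed function of the vertex. ∎

## C Proof of Theorem 7

There are infinitely many finite groups $\mathbb G$ with symmetric generating lists $a_1,\dots,a_d$ whose Cayley graphs have conductance at least $\varphi_0$, for absolute constants $d,\varphi_0$ [16]. Let $n=2|\mathbb G|$. Take the *positions* $\{1,2\}\times\mathbb G$, where the $j$-th neighbor of $(i,g)$ is $(i,ga_j)$. A uniformly random bijection $\nu$ gives the positions their *names* in $[n]$.

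Suppose that $(S+2)Q^2\le n/120$, and put $N=2S+4$. Fix the stored string and an identification of the two labels with the two copies. Run the query algorithm on $N$ independent uniform vertices, revealing $\nu$ as needed:

- a newly reached position receives a uniform unused name;
- an unused name that is probed receives a uniform unused position.

Each run reveals at most $2Q+1$ pairs.

**One run.** We claim that, given all earlier runs, the next run is correct with probability at most $0.6$.

Compare it with an ideal run. There the query vertex is the identity of a third copy $\{0\}\times\mathbb G$. Names are drawn as before, and unused names that are probed receive unused positions in copies 1 and 2. After the ideal run, draw a uniform position $(i,g_0)$ and move each $(0,g)$ to $(i,g_0g)$. This map preserves the numbered edges.

A *clash* occurs if a used position of copy 0 lands on a used position of copies 1 or 2. Each pair of such positions clashes with probability $1/n$. So a clash has probability at most
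$$\frac{(Q+1)\,N\,(2Q+1)}n\le\frac{6NQ^2}n\le0.1 .$$

The ideal answer is independent of $i$, so it is wrong with probability at least $1/2$. An ideal outcome without a clash is also a real outcome, with query position $(i,g_0)$ and the same sequence of choices. Its real probability is at least its ideal one, because names come from equally large pools and positions from pools that are no larger. The real run is therefore wrong with probability at least $0.4$.

**All runs.** Let $\mathrm{acc}(\nu)$ be the success probability on the graph named by $\nu$. The claim gives $\mathbb E\,\mathrm{acc}(\nu)^N\le0.6^N$. By Markov's inequality, $\Pr[\mathrm{acc}(\nu)\ge0.9]\le(2/3)^N$.

There are $2^{S+1}$ choices of string and identification, and $2^{S+1}(2/3)^{2S+4}<1$. Some graph therefore has no successful string, a contradiction. ∎

## D Proof of Corollary 8

The spectral argument follows [14, 19]. Put $t=\lceil12\varphi^{-2}\ln n\rceil$ and
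$$\Delta_x=\|M^t\mathbf 1_x\|^2-\frac1n=\|M^t\mathbf 1_x-U_V\|^2,\qquad\vartheta=\frac{(1-4\varepsilon)^{2t}}9\ge\frac{n^{-120\alpha}}{10}.$$
In the first case, Cheeger's inequality gives $\Delta_x\le n^{-6}\le\vartheta/(4n)$ for every $x$.

In the second case, let $v=U_A-U_V$. Then $\|v\|^2\ge1/(2|A|)\ge1/n$ and $v^\top Lv\le2\varepsilon\|v\|^2$. At least $3/4$ of $\|v\|^2$ therefore lies on eigenvalues of $L$ that are at most $8\varepsilon$.

If $A'\subset A$ has $|A'|\ge0.9|A|$, then $\|U_{A'}-U_A\|^2\le\frac29\|v\|^2$. The component of $U_{A'}-U_V$ on those eigenvalues has norm at least $(\sqrt{3/4}-\sqrt{2/9})\|v\|\ge\|v\|/3$. Hence
$$\|M^t(U_{A'}-U_V)\|^2\ge\vartheta/n .$$
By convexity, every such $A'$ contains a vertex with $\Delta_x\ge\vartheta/n$. So at least $|A|/10\ge\kappa n/10$ vertices have this property.

Sample $O(1/\kappa)$ vertices, one at a time. For each, apply Theorem 1 with $\Gamma=2/n$, $\delta=\vartheta/16$ and $\eta$ a small multiple of $\kappa$, rounding the seeds as in Appendix B.3. The estimate of $\min\{\|M^t\mathbf 1_x\|^2,\Gamma\}$ has error at most $\vartheta/(4n)$. Report the second case if some estimate exceeds $(1+0.6\vartheta)/n$. The answer is correct with probability at least $2/3$, and the resource bounds follow from Theorem 1. ∎
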